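# Beyond the Convex Rate in Differentially Private Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest gradient norm that an $(\varepsilon,\delta)$-differentially private algorithm can guarantee on a smooth nonconvex empirical risk with $n$ samples and $d$ parameters. The per-sample Lipschitz constants need only have a bounded $k$-th moment. We show that once $n\varepsilon$ exceeds a polynomial in $d$, the answer is $(d/n\varepsilon)^{1-1/k}$, up to a logarithm and an arbitrarily small power of $d$. The lower bound holds for all algorithms, whatever their running time. Thus the $\sqrt d$ dependence of private convex optimization is unattainable, and approximate privacy is essentially no cheaper than pure privacy. The proof constructs losses for which every approximate stationary point reveals most of a dataset of size nearly $d$.

## 1 Introduction

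Consider empirical risk minimization of $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $\mathbb R^d$ under differential privacy (DP). When $f$ is nonconvex, the usual goal is a small *optimization risk* $\mathbb E\|\nabla f(w_{\rm priv})\|^2$. Known bounds are stated in terms of
$$\varphi:=\sqrt d/(n\varepsilon).$$

Das et al. (2023) showed that clipped DP-SGD has risk $\tilde O(\varphi^{1-\frac1{2k-1}})$ when the per-sample Lipschitz constants have a bounded $k$-th moment. They left the lower bound open. Even for uniformly Lipschitz losses, the best published lower bound that we know of is the convex one, $\Omega(\varphi^2)$.

There is a reason to suspect that the convex bound is the truth. Stationarity is certified by one gradient, and one gradient can be released with error $\tilde O(\varphi)$. An algorithm may use many gradients along the way, but it need not release them. So *does nonconvexity make private stationary points more expensive, and by how much?*

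Our **main contributions** are as follows; see also Table 1.

**(a)** We construct smooth problems with $N$ samples, in dimension nearly $N$, in which every approximate stationary point reveals a secret of most samples (Theorem 1).

**(b)** For every $k\in(1,\infty]$, we determine the minimax risk when $n\varepsilon\ge\mathrm{poly}(d)$. It is $(d/n\varepsilon)^{2-2/k}$, up to logarithms and a factor $d^\eta$ with $\eta>0$ arbitrary (Theorems 2 and 3).

**(c)** In high dimension as well, the minimax risk is polynomially larger than $\varphi^{2-2/k}$ (Theorem 4).

**Table 1: Bounds on the nonconvex optimization risk, omitting logarithms.**

| Reference | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Das et al. (2023) | $k$-th moment | $\varphi^{1-\frac1{2k-1}}$ | none |
| Arora et al. (2023) | $k=\infty$, smooth $f_i$ | $\varphi^{4/3}$ | $\varphi^2$ |
| **This work** | $k$-th moment, $n\varepsilon\ge d^{C}$ | $(\sqrt d\,\varphi)^{2-2/k}$ | $d^{-\eta}(\sqrt d\,\varphi)^{2-2/k}$ |
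| **This work** | $k$-th moment, $d\ge\log^4n$ | | $\min\{d,1/\varphi\}^{\kappa}\varphi^{2-2/k}$ |

## 2 Related Work

**Private stationary points.** Arora et al. (2023) and Tran and Cutkosky (2022) obtain risk $\tilde O(\varphi^{4/3})$ for Lipschitz and smooth losses. The former also prove that $\tilde\Theta(\varphi^2)$ is optimal for convex losses. Lowy et al. (2024) obtain gradient norm $\tilde O(D^{1/3}d^{2/3}/n\varepsilon)$ when a near-minimizer lies in a known set of diameter $D\ge1$. This is consistent with our results, since our instances have large $D$.

**Private lower bounds.** Fingerprinting (Bun et al., 2014; Steinke and Ullman, 2017) underlies the convex lower bounds. For nonconvex *excess risk*, linear dependence on $d$ is known to be necessary (Ganesh et al., 2023). Such bounds do not transfer to stationarity, because the algorithm may return any local minimum or saddle.

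**Techniques.** We use the parity argument of Papadimitriou (1994), and we encode paths in planar vector fields in the manner of Hirsch et al. (1989) and Chen and Deng (2009). The gates in Appendix B adapt an idea of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026): pair minimizing and maximizing variables, and use a range of offsets to cancel an unknown force. Our exponentially long curve resembles the Lasso paths of Mairal and Yu (2012). Random projection of manifolds goes back to Baraniuk and Wakin (2009).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition (DP).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(Z')\in E)+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one record.

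Each record $z_i$ defines $f_i=\ell(\cdot,z_i)$. The algorithm knows $\ell$ completely.

**Assumption 1 (Bounded $k$-th moment).** Each $f_i$ is differentiable and $G_i$-Lipschitz, with $\frac1n\sum_iG_i^k\le1$. For $k=\infty$ this means $\max_iG_i\le1$. The average $f$ is $1$-smooth, and $f(0)-\inf f\le1$.

This is the empirical form of the assumption of Das et al., which is the form their proofs use. In our hard instances each $f_i$ is also $G_i$-smooth, so the lower bounds cover the setting of Arora et al. too.

## 4 Stationary Points That Reveal the Data

**Theorem 1 (Reconstruction).** For every $\eta>0$ there are integers $c,C\ge1$ such that the following holds for every sufficiently large power $N$ of $c$. There are a dimension $d_0\le N^{1+\eta}$, a finite alphabet $\Sigma$, a function $g_0$ on $\mathbb R^{d_0}$, and sets $A_i(w)\subset\Sigma$ of size at most $|\Sigma|/100$. For each $u\in\Sigma^N$ there is a random tuple of functions $(g_1,\dots,g_N)$. For $\lambda\in[0,1]^N$, put $F_\lambda=g_0+\frac1N\sum_i\lambda_ig_i$. Then:

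- **(a)** The functions $g_1,\dots,g_N$ are $1$-Lipschitz, $g_0$ is $N^C$-Lipschitz, and all of them are $N^C$-smooth. Also $F_\lambda(0)-\inf F_\lambda\le N^C$.
- **(b)** Changing $u_i$ changes the joint law of $(g_j)_{j\ne i}$ by at most $0.01$ in total variation.
- **(c)** If $\|\nabla F_\lambda(w)\|\le N^{-\eta}$, then $\sum_i\lambda_i\mathbf 1[u_i\notin A_i(w)]\le0.1N$.

In words, only sample $i$ knows the secret $u_i$, yet every approximate stationary point reveals information about most of the secrets.

**Corollary (Without privacy).** Let the population be uniform on the losses $g_0+g_i$, with $u$ uniformly random. An algorithm with at most $N/2$ samples finds an $N^{-\eta}$-stationary point of the population risk with probability at most $0.05$.

*Proof.* By (b), an unseen index has $u_i\in A_i(w)$ with probability at most $0.02$. By (c), success requires this for at least $0.4N$ unseen indices. Apply Markov's inequality. ∎

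**Regarding the proof of Theorem 1.** There are three steps.

1. We store the secrets of $c$ groups as the endpoint of a random mod-2 path in a grid. No group's secret is visible to the others, yet most edges are visible to most groups. Iterating gives a potential and a data-independent direction along which it decreases until the secrets have been read (Appendix C).
2. This direction moves all coordinates at once, so its Euclidean slope is tiny. We re-embed the state space so that the direction becomes short (Appendix A).
3. The reading process can stall at saddles. If it stalls, there are many unstable directions, and we use them to host a min-max problem whose solutions also reveal the secrets (Appendix B).

## 5 Optimal Risk under Heavy-Tailed Lipschitz Constants

Fix $k\in(1,\infty]$ and $\varepsilon\le1$. The upper bound is a routine use of the exponential mechanism (McSherry and Talwar, 2007).

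**Theorem 2 (Upper bound).** Let $n\varepsilon\ge2$. Under Assumption 1, an $(\varepsilon,0)$-DP algorithm has risk
$$O\Big(\big(d\log(n\varepsilon)/n\varepsilon\big)^{2-2/k}\Big).$$

**Theorem 3 (Matching lower bound).** For every $\eta>0$ there is $C'=C'(k,\eta)$ with the following property. Let $d\ge C'$, $n\varepsilon\ge d^{C'}$ and $\delta\le\varepsilon/10$. There is a loss such that every $(\varepsilon,\delta)$-DP algorithm, on some dataset satisfying Assumption 1, has
$$\|\nabla f(w_{\rm priv})\|\ge d^{-\eta}\Big(\frac d{n\varepsilon}\Big)^{1-1/k}$$
with probability at least $1/2$.

**Theorem 4 (High dimension).** There is $\kappa=\kappa(k)>0$ with the following property. Let $d\ge\log^4n$ and $\delta\le n^{-2}$, and let $\min\{d,1/\varphi\}$ be sufficiently large. Under Assumption 1, every $(\varepsilon,\delta)$-DP algorithm has worst-case risk
$$\Omega\big(\min\{d,1/\varphi\}^{\kappa}\,\varphi^{2-2/k}/\log^2n\big).$$

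**Remark (Comparison with prior results).** For $k=\infty$, Theorem 3 improves the bound $\Omega(\varphi^2)$ by a factor of nearly $d$. In the regime of Theorem 3, allowing $\delta$ as large as $\varepsilon/10$ gives almost no benefit over $\delta=0$.

## 6 Limitations

The exponent $C'$ is very large, and $\kappa$ is very small. We do not determine the optimal risk when $n\varepsilon$ is a small power of $d$. In particular, we do not decide whether the first two upper bounds in Table 1 are tight there. The algorithm of Theorem 2 takes exponential time. The lower bounds concern worst-case datasets.

## 7 Conclusion

At polynomial sample sizes, the privacy cost of nonconvex stationarity is governed by $d$ rather than $\sqrt d$, for every tail index. The cause is that a stationary point can be forced to reveal nearly $d$ training samples.

# Appendix

**Contents.** A: Changing the metric. B: A saddle problem. C: The reader. D: Proof of Theorem 1. E: Proofs of Theorems 2–4.

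**Conventions.** Fix $c\ge100$ with $\log_c4<\eta$, and let $N=c^h$ with $h$ large. The secrets are $u_i=(u_i',u_i'')\in\Sigma=[2c]\times[N]$.

Constants may depend on $c$, and "poly" and "polylog" refer to $N$. All bounds are uniform in the secrets and the randomness. An object is *public* if it depends on neither.

A map is *tame* if its derivatives of orders $0,\dots,5$ are bounded by poly on the unit neighborhood of the box in question. Mollifying a poly-bounded, poly-Lipschitz function at radius $1/\text{poly}$ makes it tame without increasing its Lipschitz constant.

We fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.2,\infty)$.

## A Changing the Metric

**Lemma A.1.** Let $\mathcal B\subset\mathbb R^m$ be a poly-bounded box, with $m\le\text{poly}$. Let $\psi$ be a public tame map into a Hilbert space, and let $\epsilon_0=1/\text{poly}$. Let $\phi_0,\dots,\phi_N$ be tame, with $\phi_0$ public and
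$$|\phi_i(s)-\phi_i(s')|\le\|\psi(s)-\psi(s')\|\qquad(s,s'\in\mathcal B,\ i\ge1).$$
Then there are functions $g_0,\dots,g_N$ on $\mathbb R^{O(m\log N)}$ satisfying Theorem 1(a), with $g_0$ public and $g_i$ determined by $\phi_i$. There is also a public map $w\mapsto\bar s\in\mathcal B$ such that $\|\nabla F_\lambda(w)\|\le\tau\le1$ implies
$$\nabla\Big(\phi_0+\frac1N\sum_i\lambda_i\phi_i\Big)(\bar s)+\mathbf n=D\psi(\bar s)^*\mathbf b+\mathbf e. \tag{1}$$
Here $\mathbf n$ lies in the outward normal cone of $\mathcal B$ at $\bar s$, $\|\mathbf b\|=O(\tau)$, and $\|\mathbf e\|\le\epsilon_0$.

*Proof.* Let $\epsilon$ be a small constant multiple of $\epsilon_0$.

**Reducing the dimension.** By compactness, some finite-rank orthogonal projection changes $D\psi$ by at most $\epsilon$. After applying it, consider the vectors
$$\frac{\psi(s)-\psi(s')}{\|\psi(s)-\psi(s')\|+\epsilon\|s-s'\|},$$
together with the derivatives of $\psi$ of order at most four in unit directions, divided by their common bound.

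These vectors lie in the unit ball and are poly-Lipschitz functions of $O(m)$ poly-bounded parameters. For the first kind, the parameters are $s$, $s'$ and the direction of $s-s'$. By Dudley's inequality, their Gaussian complexity is $O(\sqrt{m\log N})$.

A normalized Gaussian matrix with $m'$ rows changes the norms on a set by at most $O(1/\sqrt{m'})$ times its Gaussian complexity, in expectation (Vershynin, 2018, Theorem 9.1.1). So some linear map into $\mathbb R^{O(m\log N)}$ changes each of these norms by at most $1/2$. Composing gives a public map $\Psi$ with four poly-bounded derivatives, such that $\iota(s)=(\epsilon s,\Psi(s))$ satisfies
$$\|\iota(s)-\iota(s')\|\asymp\|\psi(s)-\psi(s')\|+\epsilon\|s-s'\|\quad\text{on }\mathcal B. \tag{2}$$
Cut off $\Psi$ and $\phi_0$ smoothly outside a neighborhood of $\mathcal B$.

**Extending the samples.** Write $w=(\epsilon s,p)$, and set
$$\xi_i=D\iota(D\iota^*D\iota)^{-1}\nabla\phi_i,\qquad l_i(w)=\phi_i(s)+\langle\xi_i(s),w-\iota(s)\rangle .$$
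On $\iota(\mathcal B)$ we have $l_i=\phi_i$ and $\nabla l_i=\xi_i$, and $\|\xi_i\|=O(1)$ by (2). Hence $\|\nabla l_i\|=O(1)$ within distance $3\varrho$ of $\iota(\mathcal B)$, for some $\varrho=1/\text{poly}$.

Let $\tilde l_i$ be the McShane extension of $\phi_i\circ\iota^{-1}$, truncated to the range of $\phi_i$ and mollified at radius $\varrho$. It is $O(1)$-Lipschitz, and it differs from $l_i$ by $O(\varrho)$ in that neighborhood.

Let $\chi$ be a public, poly-smooth, $O(1/\varrho)$-Lipschitz cutoff that equals $1$ within distance $\varrho$ of $\iota(\mathcal B)$ and $0$ beyond $2\varrho$. Then $g_i=\tilde l_i+\chi(l_i-\tilde l_i)$ is $O(1)$-Lipschitz, poly-smooth and poly-bounded. Also $g_i\circ\iota=\phi_i$ on $\mathcal B$.

**Confinement.** For a sufficiently large $B=\text{poly}$, put
$$g_0(w)=\phi_0(s)+B\sqrt{1+\|p-\Psi(s)\|^2+\mathrm{dist}(s,\mathcal B)^2}.$$
Let $\bar s$ be the projection of $s$ onto $\mathcal B$, and suppose $\|\nabla F_\lambda(w)\|\le\tau$. Differentiating in $p$ and along the directions $D\iota(s)v$ shows that $\|w-\iota(\bar s)\|\le\text{poly}/B$, where this poly does not depend on $B$.

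Along $D\iota(s)v$, the second term of $g_0$ has derivative $\langle\mathbf n,v\rangle$, where $\mathbf n$ is a nonnegative multiple of $s-\bar s$. So by (2), the inner product of the left side of (1) with any $v$ is at most
$$O(\tau)\|D\psi(\bar s)v\|+O(\epsilon)\|v\|.$$
This is the support function of a set of vectors $D\psi^*\mathbf b+\mathbf e$ as in the statement, which gives (1). Finally, divide $g_0,\dots,g_N$ by a common constant. ∎

The next lemma makes a prescribed direction short while still dominating the $\ell_\infty$ distance.

**Lemma A.2.** Let $X\subset\mathbb R^m$ be a poly-bounded box, with $m\le\text{poly}$. Let $V$ be a public tame vector field with $\|V\|_\infty\le1$ that vanishes on a set $I$ of coordinates. There are a cube $Y$ of dimension $m\cdot\text{polylog}$, a poly-bounded field $V'$ pointing into $Y$, and a public tame Hilbert-valued map $\psi$ on $X\times Y$, such that
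$$\|x-x'\|_\infty+\|x_I-x_I'\|\le\|\psi(x,y)-\psi(x',y')\|,$$
$$\|D\psi\,(V,V')\|\le\text{polylog},\qquad\|D\psi\,(v,0)\|\le\text{polylog}\cdot\|v\|\quad\text{for all }v.$$

*Proof.* Let $U$ have a fixed smooth even density $\varpi$ supported on $[-1,1]$, with finite Fisher information. Let $\mathbf g$ be an independent standard Gaussian in $\mathbb R^m$. For a curve $Z:[-1,1]\to\mathbb R^m$, let $\Theta(Z)\in L^2(\mathbb R^m)$ be the square root of the density of $Z(U)+\mathbf g$.

Suppose the curve varies as $\dot Z(t)=aZ'(t)+E(t)$. Integration by parts shows that the logarithmic derivative of this density is a conditional expectation of $-a\varpi'(U)/\varpi(U)+\langle\mathbf g,E(U)\rangle$. Thus
$$\|\dot\Theta\|=O\big(|a|+\sup_t\|E(t)\|\big). \tag{3}$$
Higher derivatives of the density, divided by the density, are conditional expectations of polynomials in $\mathbf g$. So $\Theta$ is tame on tame families of curves.

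**The finest scale.** For a small $r_0=1/\text{poly}$, use the feature $r_0\Theta(Z)$ with $Z(t)=x/r_0+tV(x)$. Along $V$ we have $r_0\dot Z=Z'+r_0t\,DV\,V$, so by (3) the feature has speed $O(1)$.

Coordinate $i$ of $Z(U)+\mathbf g$ has mean $x_i/r_0$ and variance at most $2$. By Cauchy–Schwarz, the feature therefore separates $x$ from $x'$ by at least $\frac13\min\{r_0,\|x-x'\|_\infty\}$.

**Coarser scales.** Choose $p=O(\log N)$ with $p!\ge m$. For each $r=2^jr_0$, $j\ge0$, up to the diameter of $X$, add variables $y_1,\dots,y_p\in[-1,1]^m$. Define $V'$ by $r\dot y_a=y_{a-1}-y_a$, with $y_0=V(x)$. This field points into the cube.

Let $M$ be the matrix of the right side when $y_0=0$. Use the feature $r\Theta(Z)$ with
$$Z(t)=\frac xr-\sum_{a=1}^py_a+\int_0^t(e^{t'M}y)_p\,dt'.$$
Along $(V,V')$,
$$r\dot Z(t)=Z'(t)+V\int_0^t\frac{e^{-t'}t'^{\,p-1}}{(p-1)!}\,dt'.$$
The last term has norm at most $e\sqrt m/p!$, so the speed is again $O(1)$.

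Moreover $\|Z(t)-x/r\|_\infty\le p+e^2$. If $\|x-x'\|_\infty\ge(2p+20)r$, the two curves are therefore more than $5$ apart in some coordinate. The two features are then at distance at least $r$.

By (3), every feature has derivative $O(\|v\|)$ along $(v,0)$. Concatenate the features, multiply them by a large multiple of $p$, and append $2x_I$. ∎

## B A Saddle Problem

### B.1 A planar field

Place the words $v\in[N]^N$ at the points $(0,0),(10,10),(20,20),\dots$, with the all-ones word at the origin. Each word *owns* the horizontal and vertical lines through its point. Two words are adjacent if they differ in one letter. Route each such edge along the horizontal line of one endpoint and the vertical line of the other.

Send one unit of flow from the all-ones word to $u''$ by correcting the letters from left to right. For every cycle of length three or four, add an independent circulation uniform on $\{-100N,\dots,100N\}$. Routing gives an integer flow $L$ on the unit segments of $\mathbb Z^2$. It is poly-bounded, since a line carries only edges incident to its owner.

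Identify the plane with $\mathbb C$. For a segment $pp'$, let $\chi_{pp'}$ be a fixed smooth cutoff that equals $1$ near the segment and $0$ beyond distance $1$. Put
$$\Xi(\zeta)=\frac\zeta{|\zeta|}\prod_{pp'}\exp\Big(\mathrm i\,L_{pp'}\chi_{pp'}(\zeta)\,\mathrm{Arg}\frac{\zeta-p'}{\zeta-p}\Big).$$
Each factor is continuous across its segment, because $L$ is integral. By conservation of flow, the singularities cancel at every lattice point except that of $u''$. So $\Xi$ is a unit field, and it is poly-Lipschitz at distance at least $1$ from that point.

Let $d_i(\zeta)$ be the distance to the lines owned by words with $v_i=u_i''$. Define
$$\bar G_i=\Xi\cdot\min\{1,(d_i-2)_+\},\qquad\bar G=\frac1N\sum_i\lambda_i\bar G_i.$$

**Secrecy.** Change $u_i''$. The new path differs from the old path, extended by one edge, by at most $N$ distinct short cycles. So, except with probability $0.01$, the two flows can be coupled to differ only on that edge. For every $j\ne i$ we have $d_j=0$ on its route, so $\bar G_j$ is unchanged.

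**Decoding.** Suppose $|\bar G(\zeta)|\le0.1$. Then, outside a set of indices of total weight at most $0.1N$, we have $d_i(\zeta)<3$. For these indices, $u_i''$ is the $i$-th letter of the owner of the nearest horizontal or vertical line.

### B.2 An exponentially long curve

Choose $K=O(N\log N)$ with $3^K\ge100N^N$. For $j\in[K]$ and $(e,z)\in[-2,2]^{1+K}$, put
$$a_j=1-\frac j{2K+2},\qquad\rho_j(e,z)=a_j(4z_j^3-3z_j)-e,\qquad\beta=\frac1{20K}.$$
Let $\mathcal C$ be the set on which $|\rho_j|\le\beta$ for all $j$.

Define digits $b_j=\mathrm{sign}(z_j)\mathbf 1[|z_j|>\frac12]$. Let $\zeta_K$ be $2e$ truncated to $[-\frac12,\frac12]$, and set
$$\zeta_{j-1}=\begin{cases}b_j3^{K-j}+\zeta_j,&b_j\ne0,\\-\zeta_j,&b_j=0.\end{cases}$$
On $\mathcal C$, if $\pm e>a_{j+1}+\beta$, then all digits after the $j$-th equal $\pm1$, and $\zeta_j=\pm3^{K-j}/2$. In particular, $\zeta_0=\pm3^K/2$ when $\pm e\ge1$.

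Two points of $\mathcal C$ within distance $\beta/50$ satisfy $|\zeta_0-\zeta_0'|\le2|e-e'|$. This is clear if their digits agree. If digit $j$ differs, then $z_j$ is near $\mp\frac12$ and $|e\mp a_j|\le2\beta$ at both points. This can hold for only one $j$. It gives $\zeta_j=\pm3^{K-j}/2$, and then the digits $0$ and $\mp1$ yield the same $\zeta_{j-1}$.

Let $\mathcal M=[-2,2]^{2K+2}$, with points $m=(e^1,z^1,e^2,z^2)$. Applying $\zeta_0$ to each half gives a map $\zeta:\mathcal C^2\to\mathbb R^2$. Each $\bar G_i\circ\zeta$ is poly-Lipschitz. Extend and mollify it by a fixed rule to get a tame map $G_i$ into the unit disk, with error at most $0.005$ on $\mathcal C^2$. Let $L_0=\text{poly}$ bound the Lipschitz constants of these maps.

Call $m$ *revealing* if $m\in\mathcal C^2$ and $|\bar G(\zeta(m))|\le0.1$. Since $\Xi=\zeta/|\zeta|$ far from the routes, on $\mathcal C^2$ we have
$$\pm e^a\ge1\quad\Longrightarrow\quad\pm\bar G(\zeta(m))_a\ge0\qquad(a=1,2). \tag{4}$$
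Call a smooth field *admissible* if it is $2L_0$-Lipschitz and within $0.005$ of $\frac1N\sum_i\lambda_iG_i$.

### B.3 The saddle function

**Lemma B.1.** There is a function
$$Q(y,q)=Q_0(y,q)+\sum_l\langle G^l(m_l),p_l\rangle$$
with $O(\log N)$ terms, where $Q_0$, $m_l\in\mathcal M$ and $p_l\in\mathbb R^2$ are public tame functions of $(y,q)$. Here $y\in\mathbb R^{d_y}$, $q$ lies in a box, and both have dimension $N\cdot\text{polylog}$. For any admissible fields $G^l$:

1. $\|\nabla Q\|\le\text{poly}$ and $\langle y,\nabla_yQ\rangle\le\text{poly}-\|y\|$.
2. For some $\epsilon_1=1/\text{poly}$, the following holds. If $\|\nabla_yQ\|\le\epsilon_1$, and $\|\nabla_qQ+\mathbf n\|\le\epsilon_1$ for some outward normal $\mathbf n$, then some $m_l$ is revealing.

*Proof.* From an admissible field $G$, build a field $H$ on $\mathcal M$ as follows.

- Its $z$-components are $\rho/\sqrt{\beta^2+\|\rho\|^2}$, where $\rho$ lists all $2K$ residuals.
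- Its $e^a$-component is $G_a+2\,\mathrm{sign}(e^a)S(|e^a|-1)$.

Then $\|H\|\le5$, and $H$ points outward on every face. By (4), $\|H(m)\|\ge0.09$ unless $m$ is revealing.

**Construction.** Let $\chi$ be a radial cutoff that equals $1$ on the unit ball and $0$ outside radius $2$. Let $\mathcal E(\Delta)=\|\Delta\|^2/(1+\|\Delta\|^2)$.

A *gate* with input $s\in[0,1]$ has one *cell* for each offset $M\in\{-J,\dots,J\}/1000$. A cell has its own field $H$ and its own variables $m\in\mathcal M$ and $y\in\mathbb R^{2K+2}$. With $\Delta=(m-y)/r$, it contributes
$$s\,\chi(\Delta)\langle H(m),\Delta\rangle+M\,\mathcal E(\Delta).$$
The output of the gate is $S\big(\frac1{100}\sum_{\rm cells}\mathcal E(\Delta)\big)$.

For $a=1,2$, build a chain of $O(\log N)$ gates, giving the $j$-th gate weight $2^j$. The first input is a variable $s^a\in[0,1]$, and each output is the next input. Let $e^a$ be $2$ minus four times the last output. Take new variables $z^a\in[-2,2]^K$, put $m^*=(e^1,z^1,e^2,z^2)$, and add
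$$-C_1\sum_as^aG(m^*)_a+B_1\sum_{a,j}\Big(a_j\big((z_j^a)^4-\tfrac32(z_j^a)^2\big)-e^az_j^a\Big).$$
Finally, for each coordinate of each $y$, subtract a smooth even convex function. It vanishes on $[-2,2]$ and has slope $B_2$ beyond $2+\upsilon'$. The vector $q$ collects all the variables $m$, $s^a$ and $z^a$.

Choose the parameters in this order:

- the large constants $J$ and $C_1$;
- $B_1=\text{poly}$, and then the length of the chains;
- the small inverse polynomials $r$, $\upsilon$ and $\upsilon'$;
- $B_2$, exceeding every other $y$-derivative by $2$;
- the small inverse polynomial $\epsilon_1$.

Part 1 follows from the choice of $B_2$. For part 2, suppose that no $m_l$ is revealing. Stationarity gives $\|y\|_\infty\le2+\upsilon'$.

**One cell.** The *load* of a gate is the derivative of $Q$ in $\sum\mathcal E$ through the gate's output, divided by the gate's weight. Let $\mu$ be the cell's offset plus this load, and put
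$$\mathbf g=\nabla_\Delta\big[s\chi(\Delta)\langle H,\Delta\rangle+\mu\mathcal E(\Delta)\big].$$
Up to the weight, the derivative of $Q$ in $m$ is $\mathbf g/r$ plus a vector of norm at most $sP_1$, where $P_1=\text{poly}$ does not depend on $r$. The derivative in $y$ is $-\mathbf g/r$ minus the derivative of the convex term.

We claim that $|\mathbf g_i|\le srP_1+\upsilon$ for every coordinate $i$. If $\mathbf g_i$ were larger, stationarity would force $m_i=-2$ and $y_i<-2$. Then $H_i\le0$ and $|\Delta_i|\le\upsilon'/r$. Since $\chi$ and $\mathcal E$ are radial,
$$\mathbf g_i\le s\chi H_i+\text{poly}\cdot|\Delta_i|<\upsilon,$$
a contradiction. The other sign is symmetric.

In particular $\|\mathbf g\|\le0.01$. The claim has three consequences.

- **(i)** If $s=0$ and $|\mu|\ge0.0005$, then $\mathcal E\le1/J$. Indeed, $\|\nabla\mathcal E\|$ is as small as we please, while $\|\Delta\|\le\text{poly}$.
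- **(ii)** If $s=1$ and $|\mu|\le0.05$, then $\mathcal E\ge\frac12$. Otherwise $\|\Delta\|<1$, and $\|\mathbf g\|\ge0.09-0.05$.
- **(iii)** Always $|\chi\langle H,\Delta\rangle|=O(1/(1+|\mu|))$. This holds because $\|\nabla\mathcal E\|\ge2\|\Delta\|/25$ on the support of $\chi$.

**One chain.** By (iii), the derivative of a gate's contribution in its input is $O(\log J)$. So every gate but the last has load $O(\log J)$ in absolute value. The last gate has load at most $1$ if the chain is long enough. For large $J$, all loads are therefore at most $J/2000$ in absolute value.

If a gate has input $0$, then (i) applies to all but at most one cell. So $\sum\mathcal E\le4$, and the output is $0$. If it has input $1$, then (ii) applies to at least $50$ cells, and the output is $1$. Hence $s^a=0$ gives $e^a=2$, and $s^a=1$ gives $e^a=-2$.

**Closing the loop.** The derivative of $Q$ in $z^a$ is $B_1\rho+O(C_1L_0)$, and $\rho$ points outward on the faces. So $m^*\in\mathcal C^2$.

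Since $m^*$ is not revealing, some component of $\bar G(\zeta(m^*))$, say the $a$-th, has absolute value at least $0.07$. Suppose it is positive. Since $C_1\gg\log J$, stationarity forces $s^a=1$. Then $e^a=-2$, contradicting (4). If it is negative, then $s^a=0$ and $e^a=2$, again contradicting (4). ∎

## C The Reader

### C.1 Hiding the secrets

Identify $[N]$ with $[c]^h$, and let $Z=\lceil1000\cdot4^hd_y/N\rceil$. A *unit* of level $j\in\{0,\dots,h\}$ is a triple $(j,\alpha,l)$, with $\alpha\in[c]^h$ and $l\in[Z]$. For $j\ge1$, its $c$ *children* are the units $(j-1,\alpha',l)$ such that $\alpha'$ agrees with $\alpha$ outside position $j$.

The unit $(0,i,l)$ belongs to sample $i$. Different children of a unit lie above disjoint sets of samples. A *path* is a sequence $\nu_0,\dots,\nu_h$ in which each unit is a child of the next. On a uniformly random path, each $\nu_j$ is uniform among the $NZ$ units of its level.

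Consider the grid graph on $[400c]^c$, with edge set $E$ and corner $o=(1,\dots,1)$. Its axes correspond to the children of a unit. A symbol $a\in[2c]$ has *position* $200a$ on an axis. Symbols also name the $2c$ directions of the grid. We write $\partial b$ for the set of odd-degree vertices of an edge set $b$.

Each unit has *pieces*, each piece has a *value* in $[2c]$, and some samples *see* the piece. The unit $(0,i,l)$ has one piece, with value $u_i'$, seen only by $i$. For a higher unit, we make the following definitions.

- A *key* holds, for each child, either a piece of that child or nothing. Its *target* is the grid vertex $z$ listing the positions of the held values, with $1$ for nothing.
- For each key, draw independently a uniformly random edge set $L$ with $\partial L=\{o\}\triangle\{z\}$.
- A *piece* is a key together with an edge set $b$. Its *defect* $v$ is the first vertex of $\partial b\,\triangle\,\{o\}$, a set of odd size.
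- The *value* of the piece is the first direction at $v$ along which $b$ and $L$ differ. By parity, such a direction exists if $v\ne z$. If none exists, the value is $1$.
- A sample below child $g$ *sees* the piece if it sees the piece held for $g$, and $v_g\ne z_g$.

The *view* of a sample lists the pieces it sees and their values. For each key whose $g$-th piece it sees, the view also contains $L$ on all edges that do not lie inside the slab $\{v:v_g=z_g\}$.

**Lemma C.1.** Changing $u_i'$ does not change the joint law of the other samples' views.

*Proof.* We couple the two constructions level by level. For any key, only the value held for the child above $i$ can change. If it does not change, keep $L$.

If it changes, then by induction no other sample sees that piece. Add to $L$, modulo $2$, the straight segment from the old target to the new one. This is a bijection, so it preserves uniformity. The segment lies inside the slab of every other child, so no other sample sees it.

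A sample that sees a piece sees all edges at its defect. So the values it sees are unchanged too. ∎

### C.2 Variables

Every unit of level $1,\dots,h-1$ has a *table* $x\in[-1,1]^E$. We identify edge sets with sign vectors.

Let $\theta=1/\text{poly}$ be a small parameter, to be fixed in Appendix D. A *latch* is a variable $t\in[-4,4]$ together with a *source* $s\in[-1,1]$, which is a function of other variables. Put $\xi=t-2s$. The *bit* of the latch is $b=\mathrm{sign}\,\xi$.

Let $\sigma_1,\sigma_2$ be odd, nondecreasing and tame. Let $\sigma_1$ rise from $0$ to $1$ on $[\theta^4,2\theta^4]$, and $\sigma_2$ on $[1,1.1]$. The potential and the drift of the latch are
$$P=-\int_0^t\sigma_1+2\int_0^\xi\sigma_2,\qquad D=-\partial_tP=\sigma_1(t)-2\sigma_2(\xi).$$
If $|D|<1$, then $|\xi|<1.1$, and either $|t|<2\theta^4$, or $|\xi|>1$ and $\xi t>0$. So every latch is in at least one of three states:

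- *moving*: $|D|\ge1$;
- *settled*: $|\xi|\ge\frac14$ and $bs\ge-0.6$;
- *stuck*: $|\xi|\le\frac14$ and $|t|\le2\theta^4$.

We now define, level by level, the latches of a unit $\nu$ and its *validity* $a_\nu\in[0,1]$. A level-one unit has no latches, has validity $1$, and uses the key holding all its children's pieces.

A higher unit has, for each child $\nu'$, one latch for each entry of the child's table, with that entry as source. It also has a *flag* latch with source $2a_{\nu'}-1$. Set
$$a_\nu=\prod_{\text{latches of }\nu}S(|\xi|)\prod_{\nu':\ \text{flag bit}=+1}S(a_{\nu'}).$$
Where $a_\nu>0$, the *current key* of $\nu$ holds a piece of each child whose flag bit is $+1$. That piece consists of the child's current key and the latched bits of its table. The current key is locally constant where it is defined.

If all latches of $\nu$ are settled, then $a_\nu=1$, and its key holds a piece of every child of validity $1$.

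### C.3 The losses

Let $\omega(a,a')=\min\{1,|a-a'|/100\}$. Fix a path starting at sample $i$, and set $W_0=W_1=1$. For $j\ge2$, set
$$W_j=W_{j-1}\,S(a_{\nu_j})\,\omega(v_g,z_g)$$
if the current key of $\nu_j$ holds a piece of $\nu_{j-1}$ seen by $i$. Here $v$ and $z$ are the defect and target of that piece, and $g$ is the axis of $\nu_{j-2}$. Otherwise set $W_j=0$.

Where $W_j>0$ and $j<h$, define
$$\mathrm{Err}_j=\sum_{e\in E}\omega_e(1-L_ex_e),\qquad\omega_e=\max_{v\in e}\omega(v_g,z_g).$$
Now $x$ is the table of $\nu_j$, $L$ and $z$ belong to its current key, and $g$ is the axis of $\nu_{j-1}$. Put $\mathrm{Err}_h=0$. Let $\mathrm{Lat}_j$ be the sum of the latch potentials of $\nu_j$.

For a large constant $\Gamma$, put $R_j=\Gamma^{2(h-j)}$. Define $\phi_i^{\rm read}$ as the average, over paths starting at sample $i$, of
$$\sum_{j=1}^h\big(\Gamma R_j\,W_{j-1}\mathrm{Lat}_j+R_j\,W_j\mathrm{Err}_j\big). \tag{5}$$
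This function is tame, and it is determined by the view of $i$.

Each term of (5) is its scale times an $O(1)$-bounded function. For a level-$j'$ term, the gradient of that function in the level-$j$ variables, $j\le j'$, has $\ell_1$ norm at most $C_0^{j'-j+1}$. The constant $C_0$ does not depend on $\Gamma$ or $\theta$.

We use the *scaled coordinates* $\Gamma R_jt$ and $R_jx$ at level $j$. For large $\Gamma$, expression (5) is $O(h)$-Lipschitz in $\ell_\infty$ in these coordinates.

### C.4 A descent direction

Let $\gamma_j=4^{j-h}/9$. We define a public field $V$ in the scaled coordinates. A level-$j$ latch moves with velocity $3\gamma_jD$.

Consider a unit $\nu_j$ with $1\le j\le h-2$, and a continuation $\nu_{j+1},\nu_{j+2}$. Suppose the current key of $\nu_{j+2}$ holds a piece of $\nu_{j+1}$, with defect $v'$. Suppose also that the key of that piece holds a piece of $\nu_j$, with edge set $b$ and defect $v$.

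The *report* is the symbol nearest to the coordinate of $v'$ on the axis of $\nu_j$. Let $e$ be the edge at $v$ in the reported direction. The *proposal* moves entry $e$ of the table of $\nu_j$ with velocity $-A\,b_e$, where
$$A=S(a_{\nu_{j+1}}-0.5)\,S(a_{\nu_{j+2}}-0.5)\,S(b_ex_e+0.9).$$
If there is no such edge, the proposal is zero and we omit the last factor. If the suppositions fail, then $A=0$. The table moves with $\gamma_j$ times the proposal, averaged over continuations.

The field $V$ is tame, points into the box, and has $\|V\|_\infty\le1$. It vanishes on the tables of level $h-1$.

On those tables, define a second, data-dependent direction $V^*$ in the same way. Use the true value of the piece as the report, and omit the factor involving $\nu_{j+2}$.

Finally, each path makes a guess at $u_i'$. If the current key of $\nu_2$ holds a piece of $\nu_1$, the guess is the symbol nearest to its defect on the axis of $\nu_0$. Otherwise the guess is $1$. Let $\hat u_i$ be the plurality guess over paths from sample $i$. It is a public function of the variables.

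**Lemma C.2.** If fewer than $2d_y$ latches are stuck, the derivative of $\frac1N\sum_i\lambda_i\phi_i^{\rm read}$ along $V+V^*$ is at most
$$\gamma_1\Big(0.013-\frac{0.45}N\sum_i\lambda_i\mathbf 1[\hat u_i\ne u_i']\Big).$$

*Proof.* Along a path, let $\mathrm{mov}_j$ and $\mathrm{stk}_j$ indicate that $\nu_j$ has a moving latch or a stuck latch, respectively.

**Latches.** The motion of the latches of $\nu_j$ changes the $\mathrm{Lat}_j$ term at rate at most $-3\gamma_jW_{j-1}\mathrm{mov}_j$.

**Tables.** Suppose $A>0$ and $W_j>0$. Then $W_{j+1}=W_j\,\omega(v_g,z_g)$. The proposal changes the $\mathrm{Err}_j$ term at rate $AW_j\omega_eL_eb_e$, and
$$W_{j+1}\le W_j\omega_e\le W_{j+1}+0.01W_j.$$
If the report is correct and $W_{j+1}>0$, then the edge exists and $L_eb_e=-1$. If the report is wrong, then $v'$ is at least $100$ from its target on the axis of $\nu_j$, so $W_{j+2}=W_{j+1}$.

In all cases, including a missing edge or $A=0$, the rate is therefore at most
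$$-W_{j+1}+2W_{j+2}+0.01W_j+W_{j+1}\mathbf 1[A<1]. \tag{6}$$
For $j=h-1$, the term $2W_{j+2}$ is absent.

Also, $A=1$ when all latches of $\nu_j,\nu_{j+1},\nu_{j+2}$ are settled. Since $W_j$ is nonincreasing in $j$, the last terms of (6), multiplied by $\gamma_j$ and summed, total at most
$$\sum_j\big(2\gamma_jW_{j-1}\mathrm{mov}_j+2\gamma_h\mathrm{stk}_j\big).$$

**Other terms.** A level-$j$ variable otherwise affects only terms of smaller scale. All of these contain the factor $W_{j-1}$, which does not depend on level-$j$ variables. For large $\Gamma$, the total rate due to level $j$ is at most $10^{-4}\gamma_jW_{j-1}$.

**Summing.** Average over a uniformly random path, with the weight $\lambda_i$ of its sample. The $\mathrm{Err}_j$ term depends on the path only up to $\nu_j$, so this reproduces the average over continuations in $V$.

For $2\le j\le h-1$, the coefficient of $W_{j+1}$ is at most $\gamma_j(-1+0.5+0.04+0.0016)<0$. The coefficient of $W_2$ is at most $-0.9\gamma_1$. The terms in $W_0$ and $W_1$ contribute at most $0.011\gamma_1$. Stuck latches contribute at most $4\gamma_hd_y/(NZ)\le0.001\gamma_1$. So the derivative is at most
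$$\gamma_1\big(0.012-0.9\,\mathbb E[\lambda_i(W_2+\mathrm{mov}_2)]\big).$$
A path that guesses wrongly has $W_2+\mathrm{mov}_2+\mathrm{stk}_2\ge1$, and $\mathbb E\,\mathrm{stk}_2\le0.001$. If $\hat u_i\ne u_i'$, then at least half of the paths from $i$ guess wrongly. The bound follows. ∎

## D Proof of Theorem 1

**Attaching the saddle problem.** Fix a public poly-bounded matrix $\mathbf M$, with $d_y$ rows and one column per latch, in which any $2d_y$ columns have least singular value at least $1$.

A standard Gaussian matrix divided by $\epsilon=1/\text{poly}$ works. Indeed, a fixed unit vector has inner product at most $2\epsilon$ in absolute value with $2d_y$ given columns with probability at most $(2\epsilon)^{2d_y}$. There are $\text{poly}^{2d_y}$ choices of columns, and a net of size $(\text{poly}/\epsilon)^{d_y}$ suffices.

Give each latch a weight $\Omega\in[0,1]$, the product of two fixed smooth cutoffs. The first equals $1$ for $|\xi|\le\frac14$ and $0$ for $|\xi|\ge\frac12$. The second equals $1$ for $|t|/\theta^4\le2$ and $0$ for $|t|/\theta^4\ge3$. Viewing $\Omega$ as a diagonal matrix, substitute
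$$y=\theta^{-6}\,\mathbf M\Omega t$$
into Lemma B.1.

Let $\mathrm{cap}(a)$ be smooth, even and nonincreasing in $|a|$, equal to $16-a^2$ for $|a|\le3$ and to $0$ for $|a|\ge5$. Let $\chi_0(\xi)$ be a cutoff that equals $1$ for $|\xi|\le\frac12$ and $0$ for $|\xi|\ge1$. Define
$$\phi_0=\theta\sum_{\rm latches}\chi_0(\xi)\,\mathrm{cap}(t/\theta^4)+\theta^4Q_0,\qquad\phi_i=\phi_i^{\rm read}+\theta^4\sum_l\langle G_i(m_l),p_l\rangle.$$

**Features.** Divide the scaled coordinates of the level-$(h-1)$ tables by $\sqrt{NZ}$, and call these coordinates $I$. Then $\|V^*\|\le1$.

On a random path from a given sample, $\nu_h$ is uniform. So by Cauchy–Schwarz, $\phi_i^{\rm read}$ is $O(1)$-Lipschitz in the Euclidean norm on $I$. Lemma A.2, applied to $V$, therefore gives features $\psi_1$ whose increments dominate those of $\phi_i^{\rm read}$ up to a factor $O(h)$.

Let $\mathsf k$ be the tame feature map with $\langle\mathsf k(m),\mathsf k(m')\rangle=e^{-L_0^2\|m-m'\|^2}$. If this inner product is $a$, then
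$$\|p\otimes\mathsf k(m)-p'\otimes\mathsf k(m')\|^2=a\|p-p'\|^2+(1-a)(\|p\|^2+\|p'\|^2).$$
Also $\|G_i(m)-G_i(m')\|\le3\sqrt{1-a}$. So $p\otimes\mathsf k(m)$ dominates $\langle G_i(m),p\rangle$ up to a constant.

Apply Lemma A.1 with $\psi$ a polylogarithmic multiple of $\big(\psi_1,(\theta^4p_l\otimes\mathsf k(m_l))_l\big)$. Choose $\theta$, and then $\epsilon_0$, to be sufficiently small inverse polynomials.

**Parts (a) and (b).** The resulting dimension is $4^hN\cdot\text{polylog}\le N^{1+\eta}$, and Lemma A.1 gives part (a). Part (b) follows from Lemma C.1 and Section B.1.

Let $A_i(w)$ contain $(a',a'')$ in either of two cases:

- $a'=\hat u_i$;
- $a''$ is the $i$-th letter of the owner of the horizontal or vertical line nearest to $\zeta(m_l)$, for some $m_l\in\mathcal C^2$.

The density of $A_i(w)$ is at most $\frac1{2c}+O(\frac{\log N}N)\le\frac1{100}$.

**Part (c).** Let $\|\nabla F_\lambda(w)\|\le N^{-\eta}$, so that (1) holds. Move the part of $D\psi^*\mathbf b$ that comes from the tensor features to the left side. This replaces $\frac1N\sum_i\lambda_iG_i$, in each term, by an admissible field $G^l$. Call the resulting function $\tilde\phi$. It consists of the reader, the caps and $\theta^4Q$.

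By (1) and Lemma A.2, three facts hold:

- the $q$-condition of Lemma B.1 is satisfied;
- the derivative of $\tilde\phi$ in any interior latch variable $t$ is at most poly in absolute value;
- the derivative of $\tilde\phi$ along the inward direction $V+V^*$ is at least $-N^{-\eta}\,\text{polylog}\ge-0.001\gamma_1$.

Here and in the rest of the proof, the poly factors do not depend on $\theta$.

Consider a latch whose first cutoff is positive and which has $|t|\le3\theta^4$. Its cap has derivative $-2\theta^{-7}t$. All other contributions to $\partial_t\tilde\phi$ are at most $\theta^{-2}\text{poly}$ in absolute value. Hence
$$|t|<\theta^4, \tag{7}$$
and this latch has $D=0$. Note also that the dependence of $\theta^4Q$ and of the caps on the cutoffs in $\xi$ contributes only $\theta\cdot\text{poly}$ to any partial derivative.

*Case 1: fewer than $2d_y$ latches are stuck.* By (7), $\theta^4Q$ changes at rate at most $\theta\cdot\text{poly}$ along $V+V^*$. The same upper bound holds for the caps, because $Dt\ge0$ when $|\xi|\le1$. Lemma C.2 then gives
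$$\sum_i\lambda_i\mathbf 1[\hat u_i\ne u_i']\le0.1N.$$

*Case 2: at least $2d_y$ latches are stuck.* These latches have $\Omega=1$, so $\mathbf K=\mathbf M\Omega^2\mathbf M^\top\succeq\mathrm{Id}$. By (7), every latch with $\Omega>0$ satisfies
$$\big|\theta^{-2}\Omega\,(\mathbf M^\top\nabla_yQ)-2\theta^{-7}t\big|\le\text{poly}.$$
Multiplying by $\theta^2\mathbf M\Omega$ gives
$$\mathbf K\nabla_yQ=2\theta y+\mathbf r,\qquad\|\mathbf r\|\le\theta^2\text{poly}.$$
Thus $\langle y,\nabla_yQ\rangle\ge-\|y\|/2$. Part 1 of Lemma B.1 now gives $\|y\|\le\text{poly}$, and hence $\|\nabla_yQ\|\le\theta\cdot\text{poly}\le\epsilon_1$.

By part 2 of that lemma, some $m_l$ is revealing. The decoding property of Section B.1 completes the proof. ∎

## E Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

Let $a=1/(n\varepsilon)$. Any minimizer of $f(w)+a\|w\|$ lies within distance $1/a$ of the origin and has $\|\nabla f\|\le a$. So an $a$-net of that ball, of size at most $(3/a^2)^d$, contains a point with gradient norm at most $2a$.

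Score each net point by the norm of the average per-sample gradient, clipped at $\tau\ge1$. The score has sensitivity $2\tau/n$, and it differs from $\|\nabla f\|$ by at most $\tau^{1-k}$. With probability at least $1-e^{-t}$, the exponential mechanism returns a point with gradient norm
$$O\Big(a+\tau^{1-k}+\frac{\tau\,(d\log(n\varepsilon)+t)}{n\varepsilon}\Big).$$
Take $\tau=(n\varepsilon/(d\log(n\varepsilon)))^{1/k}$ and integrate the tail. If this $\tau$ is below $1$, the theorem is trivial, since $\|\nabla f\|\le1$. For $k=\infty$, take $\tau=1$, which incurs no bias. ∎

### E.2 Scaling

Take $N$ groups of $b$ records, each record being a $1$-Lipschitz, $N^C$-smooth function $g$. Let the remaining records be the zero function. Put $p=Nb/n$, and assume
$$N^{2C}p^{1-1/k}\le1. \tag{8}$$
Define
$$\ell(w,g)=\tfrac12p^{1-1/k}N^C\,\big(g_0+g/p\big)(w/N^C).$$
Both the Lipschitz constant and the smoothness constant of this loss are at most
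$$\tfrac12p^{1-1/k}\big(N^C+\mathbf 1[g\ne0]/p\big).$$
By (8) and Theorem 1(a), the datasets used below satisfy Assumption 1. Gradient norms are multiplied by $\frac12p^{1-1/k}$. Surplus coordinates of $\mathbb R^d$ are ignored.

### E.3 Proof of Theorem 3

Apply Theorem 1 with $\eta/3$, and take the largest power $N$ of $c$ with $N^{1+\eta/3}\le d$. Draw $u$ uniformly, and let group $i$ consist of $b=\lfloor1/\varepsilon\rfloor$ copies of $g_i$. Condition (8) holds if $C'$ is large.

Resample $u_i$ independently. By Theorem 1(b), except with probability $0.01$, the new dataset can be coupled to differ from the old one only in group $i$. The new dataset is independent of the old $u_i$. Writing $w$ for the rescaled output, group privacy gives
$$\mathbb P(u_i\in A_i(w))\le\frac e{100}+eb\delta+0.01<0.45.$$
By Theorem 1(c), with all $\lambda_i=1$, the event $\|\nabla F_\lambda(w)\|\le N^{-\eta/3}$ therefore has probability below $1/2$. Outside this event, for large $d$,
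$$\|\nabla f(w_{\rm priv})\|\ge\tfrac12N^{-\eta/3}\Big(\frac N{2n\varepsilon}\Big)^{1-1/k}\ge d^{-\eta}\Big(\frac d{n\varepsilon}\Big)^{1-1/k}.\qquad∎$$

### E.4 Proof of Theorem 4

Apply Theorem 1 with $\eta=(1-1/k)/10$. Let $N$ be the largest power of $c$ below $\min\{d,1/\varphi\}^{(1-1/k)/(2C+1)}$. For a small constant $c_1$, put
$$R=\lfloor d/d_0\rfloor,\qquad b=\Big\lfloor\frac{c_1\sqrt R}{\varepsilon\log n}\Big\rfloor\ge1.$$
Then $\Omega(N^{0.45}\varphi/\log n)\le p\le N\varphi$, so (8) holds.

**The instance.** Draw $R$ independent instances $(u^r,g^r)$ with uniform secrets. Replace $g_0$ by $\frac1R\sum_rg_0(\sqrt R\,w_r)$.

For each $(i,r)$, draw $x_{ir}$ from the Laplace law with scale $L=C_2\log n$, for a large constant $C_2$. Put $\pi_{ir}=1/(1+e^{-x_{ir}})$. Each record of group $i$ draws independent bits $z_r\sim\mathrm{Bernoulli}(\pi_{ir})$ and equals
$$\frac1R\sum_rz_r\,g_i^r(\sqrt R\,w_r).$$
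Before scaling, the squared gradient norm is the mean of the squared gradient norms of the $R$ instances. In instance $r$, the weight $\lambda_i$ is the fraction of ones among the $b$ bits of group $i$. Except with probability $0.01$, these bits all equal $\mathbf 1[x_{ir}>0]$.

**Accuracy.** Suppose the algorithm achieves unscaled gradient norm at most $N^{-\eta}/4$ with probability at least $0.9$. Then the expected fraction of instances that violate the hypothesis of Theorem 1(c) is below $0.17$.

Let $o_{ir}=\mathbf 1[u_i^r\in A_i(\sqrt R\,w_r)]$. When all the bits are zero, Theorem 1(b) shows that $o_{ir}=1$ with probability at most $0.02$. Averaging over $(i,r)$ and using Theorem 1(c),
$$\mathbb E[o_{ir}\,\mathrm{sign}\,x_{ir}]\ge(0.49-0.17-0.1)-0.03\ge0.1.$$

**Privacy.** For a record of group $i$, let $X=\sum_ro_{ir}(z_r-\pi_{ir})$. Integration by parts in each $x_{ir}$ gives
$$\sum_{\text{records of group }i}\mathbb EX=\frac1L\sum_r\mathbb E[o_{ir}\,\mathrm{sign}\,x_{ir}].$$
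If the algorithm receives a fresh draw in place of this record, then $X$ has mean zero and $\mathbb E|X|\le\sqrt R$. So privacy gives $\mathbb EX\le2\varepsilon\sqrt R+2\delta R$.

Hence $0.1R/L\le b(2\varepsilon\sqrt R+2\delta R)$, which is false for small $c_1$. The risk is therefore
$$\Omega\big(N^{-2\eta}p^{2-2/k}\big)=\Omega\big(N^{0.7(1-1/k)}\,\varphi^{2-2/k}/\log^2n\big).\qquad∎$$
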